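# Order-Optimal Penalty Conditions for Asynchronous ADMM via a Data Exchange Server

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the asynchronous ADMM of Pan and Cannon, in which two groups of agents exchange consensus variables through a server that does no computation. Its running averages were known to converge for penalties of order σ/τ², where σ is a strong convexity modulus and τ bounds the round-trip times. For the unchanged algorithm, under a weaker edgewise condition, we prove that penalties of order σ/τ suffice. The consensus iterates and multipliers themselves then converge, and do so linearly for quadratic programs. The order σ/τ is optimal. With a common delay bound, our condition is within a factor 3/2 + o(1) of the worst-case threshold as τ grows. When every round trip lasts exactly τ cycles, we determine that threshold asymptotically. Convergence also holds almost surely for unbounded random delays with bounded conditional second moments. When every round trip lasts one cycle, the objective and residual of the running averages converge for every penalty, without strong convexity.**

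## I. Introduction

When an optimisation problem is shared among networked agents, waiting for the slowest agent can dominate the running time. Asynchronous methods avoid the wait by using outdated data, and usually pay for it with a smaller step size. The size of this reduction decides whether the trade is worthwhile.

Pan and Cannon [1] proposed an asynchronous alternating direction method of multipliers (ADMM) whose only central component stores and forwards messages. Their Theorem 2 gives convergence of running averages under bounded delays and strong convexity, with a penalty that decreases quadratically in the delay bounds. In one of their experiments, divergence began only at about $10^3$ times the guaranteed penalty. With one-cycle round trips they observed convergence even at very large penalties. They left the tightening of their condition open, and that is the subject of this paper.

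### A. Related Work

The closest results are [1, Theorem 2] and its predecessor, the analysis of Algorithm 4 in [2]. Both require penalties of order $\tau^{-2}$. Bertsekas [3] treats a related aggregated augmented Lagrangian method with sufficiently small steps and a strongly concave dual.

Steps of order $\tau^{-1}$ are known for delayed gradient methods [4]–[7]. For example, [6] allows steps below $2/((2d+1)L)$ when gradients are at most $d$ iterations old. The same order is known for dual ascent with strongly convex objectives and a global delay bound [8]. These results do not cover the iteration of [1], where the augmented terms feed outdated primal variables back into the subproblems and undelayed agents of the first group may be merely convex.

Other asynchronous splitting methods dispense with strong convexity. They use a coordinator that computes projections [9], or random block selection [10], [11].

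We borrow three ideas: summing a descent inequality and a three-point inequality with delay errors [4], [6], [7]; combining subgradient inequalities from shifted times [12]; and weighting past increments to handle unbounded delays [13].

### B. Contribution

All results concern the algorithm of [1] without modification.

- Theorem 1 replaces the penalty condition of [1] by a weaker one that is linear in the delay bounds of the two agents on each edge. It also gives last-iterate convergence with rates.
- Theorem 2 identifies the asymptotically exact constant when all agents have the same constant round-trip time.
- Theorem 3 allows unbounded random delays with bounded conditional second moments.
- Theorem 4 removes both strong convexity and the penalty bound when all round trips last one cycle.
- Proposition 1 gives the divergence examples that establish tightness.

Section II recalls the problem and the algorithm. Section III states the convergence results, Section IV examines their tightness, and Section V concludes. Proofs are in the Appendix.

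### C. Notation

We write $\|x\|_Q^2=x^\top Qx$ and $\Delta x^k=x^k-x^{k-1}$. Running averages are $\bar x^K=\frac1K\sum_{k=1}^Kx^k$. The indicator function of a set $\mathcal C$ is $\mathcal I_{\mathcal C}$, and $\mathbb 1[\cdot]$ is the 0–1 indicator of a statement. For an edge variable $z$, the vector $z_s$ stacks the blocks on the edges of agent $s$. The letter $C$ denotes constants that do not depend on the iteration counters.

## II. Problem Statement

### A. Optimisation with Local Consensus

Let $(U,V,E)$ be a finite bipartite graph, and let $\mathcal N_s$ be the set of neighbours of agent $s$. The problem is

$$
\begin{aligned}
\min\quad & J=\sum_{i\in U}f_i(u_i)+\sum_{j\in V}g_j(v_j)+\sum_{(i,j)\in E}\big(F_{ij}(z_{ij})+G_{ij}(w_{ij})\big)\\
\text{s.t.}\quad & z=w,\qquad (u_i,z_i)\in\mathcal C_i\ \ (i\in U),\qquad (v_j,w_j)\in\mathcal C_j\ \ (j\in V).
\end{aligned}\tag{1}
$$

### B. ADMM via a Data Exchange Server

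Messages from agent $s$ reach the server in an infinite set $T_s$ of clock cycles. Let $a_s(k)$ be the second most recent of these *arrivals* up to and including cycle $k$. Given penalties $\Theta_{ij}\succ0$, the iteration [1, Algorithm 5] is, for $k\ge1$,

$$
(u_i^k,z_i^k)\in\arg\min_{\mathcal C_i}\ f_i(u_i)+\sum_{j\in\mathcal N_i}\Big(F_{ij}(z_{ij})+\langle\lambda_{ij}^{a_i(k)},z_{ij}\rangle+\tfrac12\|z_{ij}-w_{ij}^{a_i(k)}\|^2_{\Theta_{ij}}\Big),\tag{2a}
$$

$$
(v_j^k,w_j^k)\in\arg\min_{\mathcal C_j}\ g_j(v_j)+\sum_{i\in\mathcal N_j}\Big(G_{ij}(w_{ij})-\langle\lambda_{ij}^{a_j(k)-1},w_{ij}\rangle+\tfrac12\|z_{ij}^{a_j(k)}-w_{ij}\|^2_{\Theta_{ij}}\Big),\tag{2b}
$$

$$
\lambda_{ij}^k=\lambda_{ij}^{k-1}+\Theta_{ij}(z_{ij}^k-w_{ij}^k).\tag{2c}
$$

An agent's variables are held between its arrivals. Values before cycle 1 are arbitrary initial data.

**Assumption 1.**

(a) The objectives are real-valued and convex, and the sets $\mathcal C_s$ are convex. The functions $F_{ij}-\frac12\|\cdot\|^2_{\Sigma^U_{ij}}$ and $G_{ij}-\frac12\|\cdot\|^2_{\Sigma^V_{ij}}$ are convex for some $\Sigma^U_{ij},\Sigma^V_{ij}\succeq0$, possibly zero.

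(b) The Lagrangian $J+\langle\lambda,z-w\rangle$ has a saddle point $(u^*,v^*,z^*,w^*,\lambda^*)$ over the local constraint sets.

(c) The subproblems (2a) and (2b) have solutions for all inputs.

By convexity, (b) is equivalent to the saddle point assumption that [1] makes on the augmented Lagrangian. We write $J^*$ for the optimal value, $J^k$ for the objective at iterate $k$, and $\hat J^K$ for the objective at the running averages.

## III. Delay Models and Convergence Results

**Assumption 2.** Consecutive arrivals of agent $s$ are at most $\tau_s$ cycles apart.

We call $s$ *undelayed* if $\tau_s=1$, and *delayed* otherwise. In addition to Assumptions 1 and 2, [1, Theorem 2] requires on every edge

$$
\alpha_{ij}(4\tau_i-4)\Theta_{ij}\preceq\Sigma^U_{ij},\qquad \alpha_{ij}(4\tau_j-3)\Theta_{ij}\preceq\Sigma^V_{ij},\tag{3}
$$

where $\alpha_{ij}=1+\frac12\big(3\tau_{ij}+\sqrt{5\tau_{ij}^2+8\tau_{ij}+4}\big)$ and $\tau_{ij}=2\tau_i+2\tau_j-4$. We replace (3) by the following.

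**Assumption 3.** On every edge the matrices

$$
M^U_{ij}=\begin{cases}0,&\tau_i=1,\\ (\frac32\tau_i-1)(\Sigma^U_{ij})^{-1},&\tau_i>1,\end{cases}
\qquad
M^V_{ij}=\begin{cases}4.9\,(\Sigma^V_{ij}+3\Theta_{ij})^{-1},&\tau_j=1,\\ (\frac32\tau_j+7)(\Sigma^V_{ij})^{-1},&\tau_j>1,\end{cases}
$$

exist and satisfy

$$
M^U_{ij}+M^V_{ij}\prec\Theta_{ij}^{-1}.\tag{4}
$$

**Remark 1.** Condition (3) implies (4). If $\tau_i=\tau_j=1$, then (3) reads $\Sigma_{ij}^V\succeq2\Theta_{ij}$, so $M^V_{ij}\preceq0.98\,\Theta_{ij}^{-1}$. Otherwise $\alpha_{ij}>7$, which gives $M^U_{ij}\preceq\frac1{14}\Theta_{ij}^{-1}$ and $M^V_{ij}\preceq0.49\,\Theta_{ij}^{-1}$.

**Theorem 1.** *Under Assumptions 1–3, iteration (2) has the following properties.*

1. *$z^k\to z^*$, $w^k\to z^*$ and $J^k\to J^*$. The multipliers $\lambda^k$ converge to a Lagrange multiplier $\lambda^\infty$.*
2. *$|\hat J^K-J^*|=O(1/K)$, and $K(\bar z_{ij}^K-\bar w_{ij}^K)\to\Theta_{ij}^{-1}(\lambda_{ij}^\infty-\lambda_{ij}^0)$ on every edge.*
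3. *$\|z^k-z^*\|+\|w^k-z^*\|+|J^k-J^*|=o(k^{-1/2})$.*
4. *If all objectives are piecewise linear-quadratic and all $\mathcal C_s$ are polyhedral, then $z^k$, $w^k$, $\lambda^k$ and $J^k$ converge R-linearly.*

**Remark 2.** The proof in [1] controls the objective and residual of the running averages, which is covered by property 2. That property also shows what a larger penalty gains. For a unique multiplier and a given $\lambda^0$, the averaged residual is asymptotically inversely proportional to the penalty. Property 4 covers the constrained ridge regression studied in [1]. The private variables need not converge when local minimisers are not unique, but for closed $\mathcal C_s$ all cluster points of the iterates are optimal.

For long, regular round trips the factor $\frac32$ in Assumption 3 can be replaced by a factor that tends to 1.

**Theorem 2.** *Let Assumption 1 hold with all $\Sigma^U_{ij},\Sigma^V_{ij}\succ0$. Suppose that consecutive arrivals of every agent are exactly $\tau$ cycles apart, with arbitrary phases. If $20/\sqrt\tau<\epsilon<1$ and*

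$$
(\tau+1)\big((\Sigma^U_{ij})^{-1}+(\Sigma^V_{ij})^{-1}\big)\preceq(1-\epsilon)\Theta_{ij}^{-1}\tag{5}
$$

*on every edge, then properties 1 and 2 hold.*

Next let the arrivals be random. Let $\mathcal F_k$ be generated by all arrivals up to cycle $k$, and put $R_s^k=\min\{t\in T_s:t\ge k\}-k+1$.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\mathbb E[(R_s^k)^2\mid\mathcal F_k]\le\nu_s^2$ for all $s$ and $k\ge1$. Put $\tau_s=1$ if $\nu_s=1$, and $\tau_s=5\nu_s$ otherwise. If Assumption 3 holds with these values, then properties 1 and 2 hold almost surely.*

For example, independent arrivals with probability $p_s$ per cycle allow $\nu_s=1+\sqrt2/p_s$. The last result accounts for the large-penalty experiments of [1].

**Theorem 4.** *Let Assumption 1 hold and let every agent be undelayed. For all $\Theta_{ij}\succ0$, and with zero moduli allowed,*

$$
|\hat J^K-J^*|+\|\bar z^K-\bar w^K\|=O(1/K).
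$$

*If moreover all $\Sigma^V_{ij}\succ0$, then $z^k\to z^*$ and $w^k\to z^*$.*

Theorem 4 is not the classical ADMM theorem. Even in this case (2b) uses $z^{k-1}$ and $\lambda^{k-2}$.

## IV. Tightness Analysis and Comparison

In this section $\Theta_{ij}=\theta I$, $\Sigma^U_{ij}=\sigma_UI$ and $\Sigma^V_{ij}=\sigma_VI$. The two groups have delay bounds $\tau_U$ and $\tau_V$.

**Proposition 1.** *In each case below there is a scalar quadratic problem on one edge, satisfying Assumptions 1 and 2, for which $\bar z^K-\bar w^K$ is unbounded:*

(a) *$(\tau_U-2)\theta>\sigma_U\ge0$;*

(b) *$(\tau_V-1)\theta>\sigma_V\ge0$;*

(c) *$\tau_U=\tau_V=\tau\ge3$, $\sigma_U,\sigma_V>0$ and $(\tau-2)\theta(\sigma_U^{-1}+\sigma_V^{-1})\ge1$.*

*In case (c), both agents have constant round-trip time $\tau$.*

Strong convexity therefore cannot be dropped for a group with $\tau_U\ge3$ or $\tau_V\ge2$, however small the penalty.

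For $\sigma_U,\sigma_V>0$, let $\theta^*$ be the largest number such that property 2 holds for all $\theta<\theta^*$, all admissible problems and all admissible schedules. Combining Proposition 1 with Theorems 1 and 2 gives the following.

**Corollary 1.** *If $\tau_U\ge3$ and $\tau_V\ge2$, then*

$$
\max\Big\{\frac{\tau_U-2}{\sigma_U},\frac{\tau_V-1}{\sigma_V}\Big\}\le\frac1{\theta^*}\le\frac{\frac32\tau_U-1}{\sigma_U}+\frac{\frac32\tau_V+7}{\sigma_V},
$$

*and the two bounds differ by a factor of at most $13.5$. If $\tau_U=\tau_V=\tau\ge3$, then*

$$
\frac1{\frac32\tau+7}\le\theta^*\Big(\frac1{\sigma_U}+\frac1{\sigma_V}\Big)\le\frac1{\tau-2}.
$$

*If schedules are restricted to constant round-trip time $\tau$, with arbitrary phases, then $\tau\theta^*(\sigma_U^{-1}+\sigma_V^{-1})\to1$ as $\tau\to\infty$.*

The table evaluates the conditions on $\sigma/\theta$ for a common modulus $\sigma$ and a common delay bound $\tau$.

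| $\tau$ | Sufficient by [1] | Sufficient by Theorem 1 | Divergence possible |
|---|---|---|---|
| 3 | $\ge206$ | $>15$ | $\le2$ |
| 10 | $\ge3558$ | $>36$ | $\le16$ |
| 100 | $\ge4.13\times10^5$ | $>306$ | $\le196$ |

## V. Conclusion

The admissible penalty of ADMM via a data exchange server is inversely proportional to the delay, rather than to its square. Below the bound (4), the consensus iterates converge without averaging.

Two questions remain open. For irregular schedules with a common bound, we locate the asymptotic constant only in $[\frac23,1]$. We also do not claim that (4) has the optimal dependence on the moduli when $\tau_U=2$ or $\tau_V=1<\tau_U$.

## Appendix: Convergence Analysis

### A. Normalisation

Fix a saddle point. Replace $z_{ij}$ and $w_{ij}$ by $\Theta_{ij}^{1/2}(z_{ij}-z^*_{ij})$ and $\Theta_{ij}^{1/2}(w_{ij}-z^*_{ij})$, keeping their names, and put $y_{ij}=\Theta_{ij}^{-1/2}(\lambda_{ij}-\lambda^*_{ij})$. Let $S_s$ and $M_s$ be block diagonal, with blocks $\Theta_{ij}^{-1/2}\Sigma_{ij}\Theta_{ij}^{-1/2}$ and $\Theta_{ij}^{1/2}M_{ij}\Theta_{ij}^{1/2}$ taken from the group of $s$.

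Let $\varphi_i(u_i,z_i)$ and $\psi_j(v_j,w_j)$ be the agents' terms in the Lagrangian at $\lambda^*$, including $\mathcal I_{\mathcal C_s}$, shifted to have minimum zero. A superscript $k$ on a function denotes its value at iterate $k$. Then, for a fixed vector $\ell$,

$$
L^k:=\sum_i\varphi_i^k+\sum_j\psi_j^k\ge\tfrac12\sum_j\|w_j^k\|^2_{S_j},\qquad J^k-J^*=L^k-\langle\ell,z^k-w^k\rangle.\tag{6}
$$

Define

$$
x=y-w,\qquad \xi=\Delta x,\qquad \eta=\Delta w,\qquad \rho=\Delta y=z-w=\xi+\eta,\qquad \delta_j^k=w_j^k-w_j^{a_j(k)}.
$$

Thus $\delta_j^k$ is the latest jump of $w_j$. When one agent is under discussion we drop its index, list its arrivals as $t_n$, and write $\delta_n=\delta^{t_n}=\eta^{t_n}$. We consider only cycles by which every agent has had three arrivals since cycle 1.

Put $\Phi_i=\varphi_i+\frac12\|z_i\|^2$ and $\Psi_j=\psi_j-\frac12\|w_j\|^2$. Since $y^{a-1}+z^a=x^a+2w^a$, updates (2a) and (2b) minimise, respectively,

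$$
\Phi+\langle x^{a(k)},z\rangle\qquad\text{and}\qquad\Psi-\langle x^{a(k)},w\rangle+\|w-w^{a(k)}\|^2.\tag{7}
$$

The hypotheses of Theorems 1–3 imply $S_j\succ1.9I$ for all $j\in V$. We assume this until Section F. Then $\Psi_j$ is convex, and the optimality conditions of (7) give, for all arguments,

$$
\Phi(u,z)\ge\Phi^k-\langle x^{a(k)},z-z^k\rangle+\tfrac12\|z-z^k\|^2_{S+I},\tag{8a}
$$

$$
\Psi(v,w)\ge\Psi^k+\langle x^{a(k)}-2\delta^k,w-w^k\rangle+\tfrac12\|w-w^k\|^2_{S-I}.\tag{8b}
$$

Adding the instances at cycles $t_n-1$ and $t_n$, each evaluated at the other iterate, gives

$$
\|\Delta z^{t_n}\|^2_{S+I}\le-\langle x^{t_{n-1}}-x^{t_{n-2}},\Delta z^{t_n}\rangle,\tag{9a}
$$

$$
\|\delta_n\|^2_{S+I}\le\langle x^{t_{n-1}}-x^{t_{n-2}}+2\delta_{n-1},\delta_n\rangle.\tag{9b}
$$

In particular,

$$
(1+\lambda_{\min}(S_j))\|\delta_n\|\le\|x^{t_{n-1}}-x^{t_{n-2}}\|+2\|\delta_{n-1}\|.\tag{10}
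$$

Define the dual functions

$$
D_i(x_i)=\sup_{u,z}\{-\langle x_i,z\rangle-\Phi_i\},\qquad D_j(x_j)=\sup_{v,w}\{\langle x_j,w\rangle-\Psi_j\},\qquad D=\sum_sD_s.
$$

Each $D_s$ is convex and nonnegative, and vanishes at $0$. As the conjugate of a strongly convex function, it is differentiable and satisfies

$$
D_s(x')\le D_s(x)+\langle\nabla D_s(x),x'-x\rangle+\tfrac12\|x'-x\|^2_{N_s},\tag{11}
$$

where $N_i=(S_i+I)^{-1}$ and $N_j=(S_j-I)^{-1}$. By (8),

$$
z_i^k=-\nabla D_i(x_i^{a_i(k)}),\qquad w_j^k=\nabla D_j(x_j^{a_j(k)}-2\delta_j^k).\tag{12}
$$

The error due to outdated data is measured by

$$
e_k=\sum_i\|x_i^k-x_i^{a_i(k)}\|^2+\sum_j\|x_j^k-x_j^{a_j(k)}+2\delta_j^k\|^2.
$$

### B. Two Lemmas

**Lemma 1.** *If $\sum_ke_k<\infty$, then properties 1 and 2 hold, $\sum_kD(x^k)<\infty$, and $L^k\le C\|\rho^k\|+e_k$.*

*Proof:* Apply (11) at the points in (12), where the suprema defining $D_s$ are attained. Since $N_s\preceq2I$,

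$$
D(x^k)\le-\sum_i\Phi_i^k-\sum_j\Psi_j^k-\langle x^k,\rho^k\rangle+e_k.
$$

Now $\sum\Phi_i^k+\sum\Psi_j^k=L^k+\langle w^k,\rho^k\rangle+\frac12\|\rho^k\|^2$. Therefore $D(x^k)+L^k\le-\langle y^k,\rho^k\rangle-\frac12\|\rho^k\|^2+e_k$, that is,

$$
D(x^k)+L^k+\|\rho^k\|^2\le\tfrac12\|y^{k-1}\|^2-\tfrac12\|y^k\|^2+e_k.\tag{13}
$$

Hence $\|y^k\|$ converges, the left side of (13) is summable, and $L^k\le C\|\rho^k\|+e_k$. By (6), $w^k\to0$, $z^k\to0$ and $J^k\to J^*$.

Let $\hat y$ be a cluster point of $y^k$. It is also a cluster point of $x^k$, so $D(\hat y)=0$. Thus $(u_i^*,0)$ minimises $\Phi_i+\langle\hat y_i,z\rangle$, and $(v_j^*,0)$ minimises $\Psi_j-\langle\hat y_j,w\rangle$. The terms $\pm\frac12\|\cdot\|^2$ have zero gradient at the origin, so by convexity the same holds with $\varphi_i$ and $\psi_j$ in place of $\Phi_i$ and $\Psi_j$. Hence $\hat y$ corresponds to a Lagrange multiplier.

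Recentring at this multiplier leaves $e_k$ unchanged. So $\|y^k-\hat y\|$ converges by (13), and its limit is zero.

Finally, $\bar z^K-\bar w^K=(y^K-y^0)/K$. By convexity, the value of $L$ at the averages lies in $[0,\frac1K\sum_{k\le K}L^k]$. This gives property 2. ∎

The next lemma needs no delay bound. Fix $K>m$ and consider the *frozen run*, in which $x^k:=x^K$ for $k>K$ while the agents continue to follow (7) at their arrivals. It agrees with the true run up to cycle $K$, and (8)–(12) remain valid for it.

For delayed agents, define in the frozen run

$$
\begin{aligned}
i\in U:\quad&X_n=x^{t_n-2}+x^{t_{n-1}}-2x^{t_{n-2}},&&Q_i=(6S_i)^{-1},\\
j\in V:\quad&X_n=x^{t_n-1}+x^{t_{n-1}}-2x^{t_{n-2}}-3\xi^{t_n}+\xi^{t_n+1},&&Q_j=(6S_j-14I)^{-1},
\end{aligned}
$$

and put $\Gamma_s=\sum_{t_n>m}\|X_n\|^2_{Q_s}$. For undelayed agents put $\Gamma_s=\sum_{k=m+1}^K\|\xi_s^k\|^2_{M_s}$.

Assumption 3 gives

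$$
(9\tau_i-6)Q_i=M_i,\qquad(9\tau_j+27)Q_j\preceq M_j.\tag{14}
$$

For the second relation, put $c=\frac32\tau_j+7$. Every eigenvalue $\sigma$ of $S_j$ exceeds $c$, and so $(c-\frac52)/(\sigma-\frac73)\le c/\sigma$.

**Lemma 2.** *Let Assumptions 1 and 3 hold, and let undelayed agents arrive in every cycle. Put $b_m=\|\delta^m\|^2+\sum_{l=m}^{m+1}(\|\xi^l\|^2+\|\eta^l\|^2)$. Then*

$$
D(x^K)+\sum_{k=m+1}^K\|\xi^k\|^2\le D(x^{m-1})+Cb_m+\sum_s\Gamma_s.\tag{15}
$$

*Proof:* **Part 1: splitting between the groups.** In the frozen run put $\tilde w=w+\eta$ and

$$
A^k=\langle z^k,\xi^{k-1}\rangle+\tfrac12\|\Delta z^k\|^2,\qquad B^k=-\langle\tilde w^k,\xi^{k-1}\rangle-\langle\Delta\tilde w^k,\Delta\xi^k\rangle.
$$

For $k\le K$ we have $\xi^k=z^k-\tilde w^k$, while $\xi^k=0$ for $k>K$. Expanding,

$$
2(A^k+B^k)=\begin{cases}\|\xi^k\|^2+\|\xi^{k-1}\|^2+\|\Delta\tilde w^k\|^2,&m<k\le K,\\ \|\xi^K\|^2+\|\xi^K+\Delta z^{K+1}\|^2,&k=K+1,\\ \|\Delta z^k\|^2,&k>K+1.\end{cases}
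$$

Therefore

$$
\sum_{k=m+1}^K\|\xi^k\|^2\le\sum_{k>m}(A^k+B^k).\tag{16}
$$

The term $A^k$ is a sum over agents in $U$, and $B^k$ is a sum over agents in $V$. It suffices to bound each agent's share of the right side by $D_s(x^{m-1})-D_s(x^K)+Cb_m+\Gamma_s$.

**Part 2: an agent in $U$.** Put $W^k=-\Phi^k-\langle z^k,x^{k-1}\rangle$. Then

$$
A^k+\Delta W^k=-\Delta\Phi^k-\langle\Delta z^k,x^{k-2}\rangle+\tfrac12\|\Delta z^k\|^2,
$$

which vanishes between arrivals. At $k=t_n$, inequality (8a) for cycle $k-1$ bounds it by

$$
-\langle\Delta z^k,x^{t_n-2}-x^{t_{n-2}}\rangle-\tfrac12\|\Delta z^k\|_S^2.
$$

For an undelayed agent $t_n-2=t_{n-2}$, so this is nonpositive. For a delayed agent, add the nonnegative slack in (9a) to obtain

$$
A^k+\Delta W^k\le-\langle\Delta z^k,X_n\rangle-\tfrac32\|\Delta z^k\|_S^2\le\|X_n\|_Q^2.
$$

We have $W^m\le D_i(x^{m-1})$ by definition, and $W^k=D_i(x^K)$ for all large $k$. Summing gives the required bound.

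**Part 3: an agent in $V$.** Take $\mu=1$ if the agent is delayed and $\mu=2$ otherwise. Put

$$
W^k=\langle w^k,x^{k-1}\rangle-\Psi^k+\langle\eta^k,\Delta\xi^{k+1}\rangle+(1+\mu)\|\delta^k\|^2.
$$

Since $\Delta\tilde w^k=2\eta^k-\eta^{k-1}$,

$$
B^k+\Delta W^k=\langle\eta^k,x^{k-1}-3\xi^k+\xi^{k+1}\rangle-\Delta\Psi^k+(1+\mu)(\|\delta^k\|^2-\|\delta^{k-1}\|^2).
$$

This vanishes between arrivals. At $k=t_n$, bound $\Delta\Psi^k$ from below by (8b) for cycle $k-1$, and add $\mu$ times the slack in (9b). The result is

$$
B^k+\Delta W^k\le\langle\delta_n,X_n^\mu\rangle-(\mu+\tfrac12)\|\delta_n\|^2_{S-I}+2\|\delta_n\|^2-(1+\mu)\|\delta_n-\delta_{n-1}\|^2,\tag{17}
$$

where

$$
X_n^\mu=x^{t_n-1}-x^{t_{n-2}}+\mu(x^{t_{n-1}}-x^{t_{n-2}})-3\xi^{t_n}+\xi^{t_n+1}.
$$

At the start, $W^m\le D_j(x^{m-1})+Cb_m$. In the frozen run, (10) shows that $\delta_n\to0$ geometrically, so $w^k$ is bounded. For large $k$,

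$$
W^k=D_j(x^K-2\delta^k)+2\langle\delta^k,w^k\rangle+(1+\mu)\|\delta^k\|^2\longrightarrow D_j(x^K).
$$

For a delayed agent $X_n^1=X_n$. The right side of (17) is then at most $\langle\delta_n,X_n\rangle-\frac14\|\delta_n\|^2_{6S-14I}\le\|X_n\|_Q^2$, as required.

**Part 4: an undelayed agent in $V$.** The right side of (17) is now

$$
\langle\eta^k,3\xi^{k-1}-3\xi^k+\xi^{k+1}\rangle-\tfrac12\|\eta^k\|^2_{5S-9I}-3\|\Delta\eta^k\|^2.\tag{18}
$$

Let $d^k=\eta^k\mathbb 1[k>m]$, which is square summable, and let $h^k=3d^{k+1}-3d^k+d^{k-1}$. Up to boundary terms at most $Cb_m$, the sum of (18) over $k>m$ equals

$$
\sum_{k>m}\langle\xi^k,h^k\rangle-\sum_{k\in\mathbb Z}\Big(\tfrac12\|d^k\|^2_{5S-9I}+3\|\Delta d^k\|^2\Big).
$$

Consider one coordinate in an eigenbasis of $S$, with eigenvalue $\sigma>1.9$, and let $|\cdot|$ be the $\ell_2(\mathbb Z)$ norm. Expanding the squares gives

$$
|h|^2=|d|^2+3|\Delta^2d|^2\le|d|^2+12|\Delta d|^2\le49|d|^2.
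$$

Hence

$$
\tfrac{5\sigma-9}2|d|^2+3|\Delta d|^2=\tfrac14\big(|d|^2+12|\Delta d|^2\big)+\tfrac{10\sigma-19}4|d|^2\ge\frac{\sigma+3}{4\cdot4.9}\,|h|^2.
$$

Since $M_j=4.9(S+3I)^{-1}$, Young's inequality bounds the sum of (18) by $\Gamma_j+Cb_m$. ∎

### C. Proof of Theorem 1

**Part 1: bounding $\Gamma_s$.** For a delayed agent write $X_n=\sum_lc_{nl}\xi^l$, and let $\kappa_l\ge\sum_n|c_{nl}|$ be positive. The Cauchy–Schwarz inequality gives

$$
\sum_n\|X_n\|_Q^2\le\sup_n\Big(\sum_l|c_{nl}|\kappa_l\Big)\sum_l\|\xi^l\|_Q^2.\tag{19}
$$

For $i\in U$,

$$
c_{nl}=\mathbb 1[t_{n-2}<l\le t_n-2]+\mathbb 1[t_{n-2}<l\le t_{n-1}].
$$

We may take $\kappa_l=3$, and each row sums to at most $3\tau_i-2$. The factor in (19) is at most $9\tau_i-6$.

For $j\in V$, the coefficient $c_{nl}$ equals $2$ on $(t_{n-2},t_{n-1}]$, $1$ on $(t_{n-1},t_n)$, $-3$ at $t_n$, and $1$ at $t_n+1$. Take

$$
\kappa_l=3+2\cdot\mathbb 1[l\in T_j]+\mathbb 1[l-1\in T_j]\le6.
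$$

Its sum over any interval $(t_{n-1},t_n]$ is at most $3\tau_j+3$. The factor in (19) is therefore at most $3(3\tau_j+3)+2\kappa_{t_n}+\kappa_{t_n+1}\le9\tau_j+27$.

Let $\bar\tau=\max_s\tau_s$ and $r_k=\sum_{l=k-2\bar\tau}^{k+1}(\|\xi^l\|^2+\|\eta^l\|^2)$. Then $b_k+e_k+\|\rho^k\|^2\le Cr_k$. By (14), every agent satisfies

$$
\Gamma_s\le\sum_{k=m+1}^K\|\xi_s^k\|^2_{M_s}+Cr_m.
$$

**Part 2: summability.** By (4) and (15), there is $\varepsilon>0$ such that

$$
D(x^K)+\varepsilon\sum_{k=m+1}^K\|\xi^k\|^2\le D(x^{m-1})+Cr_m\qquad\text{for all }K>m.
$$

In the true run, taking $\ell_2$ norms in (10) over finite ranges and passing to the limit gives $\sum_{k>m}\|\eta^k\|^2\le C(\sum_{k>m}\|\xi^k\|^2+r_m)$. Consequently

$$
\Lambda_m:=\sup_{K>m}D(x^K)+\sum_{k\ge m}r_k\le C\big(D(x^{m-1})+r_m\big).\tag{20}
$$

In particular $\sum e_k<\infty$, and Lemma 1 gives properties 1 and 2.

**Part 3: last-iterate rate.** By Lemma 1 the right side of (20) is summable in $m$. Since $\Lambda_m$ is nonincreasing, $\Lambda_m=o(1/m)$.

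A nonnegative smooth convex function satisfies $\|\nabla D_j\|^2\le CD_j$. With (12), (6) and Lemma 1, this yields

$$
\|w^k\|^2+\|z^k\|^2+|J^k-J^*|^2\le C\big(D(x^k)+r_k\big)\le C\Lambda_{k-1}.\tag{21}
$$

This proves property 3.

**Part 4: linear rate.** The conjugate of a proper convex piecewise linear-quadratic function is piecewise linear-quadratic [14, Theorem 11.14]. Hence the graph of $\nabla D$ is a finite union of polyhedra. Multifunctions with such graphs are locally upper Lipschitz [15].

Applying this to $(\nabla D)^{-1}$ at $0$ gives $\operatorname{dist}(x,\arg\min D)\le C\|\nabla D(x)\|$ whenever $\|\nabla D(x)\|$ is small. By convexity, $D(x)\le C\|\nabla D(x)\|^2$ at such points.

By (12), $\|\nabla D(x^k)\|\le\|\rho^k\|+C\sqrt{e_k}\to0$. So $D(x^k)\le Cr_k$ for large $k$. With $P_m=\sum_{k\ge m}r_k$, inequality (20) now gives

$$
P_{m+1}\le\Lambda_m\le C(P_{m-1}-P_{m+1}).
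$$

Thus $P_m$ and $\Lambda_m$ decay geometrically. Property 4 follows from (21) and $\Delta y^k=\rho^k$. ∎

### D. Proof of Theorem 2

We use the true run. Fix a large $m$, write $[h]^2=\sum_{k=m}^K\|h^k\|^2$, and let $O(1)$ denote terms bounded uniformly in $K$.

**Part 1: reduction to sampled gradients.** Put $\kappa=(\tau+1)/(1-\epsilon)$. By (5), $S_s\succeq\kappa I$, so $N_s\preceq\frac\kappa{\kappa-1}S_s^{-1}$. On each edge, the blocks of $N_i$ and $N_j$ therefore sum to at most $\frac1{\kappa-1}I\preceq\frac{1-\epsilon}\tau I$. In particular, each $\nabla D_s$ is $\tau^{-1}$-Lipschitz. By (10),

$$
[\eta]\le\tau^{-1/2}[\xi]+O(1).\tag{22}
$$

For agent $s$ put $p_n=x_s^{t_n-1}$, and let $\gamma_s^k=\nabla D_s(p_{n-1})$ for $t_n\le k<t_{n+1}$. On each edge let $\gamma^k$ be the sum of the two agents' blocks, and put $\omega^k=\xi^k+\gamma^k$.

For $t_n\le k<t_{n+1}$, (12) gives

$$
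\|z_i^k+\gamma_i^k\|\le\tau^{-1}\|\xi_i^{t_{n-1}}\|,\qquad\|w_j^k-\gamma_j^k\|\le\tau^{-1}\big(\|\xi_j^{t_{n-1}}\|+2\|\eta_j^{t_n}\|\big).
$$

Each bound is used for $\tau$ cycles. Since $\xi=z-w-\eta$ and $\tau>400$,

$$
[\omega]\le\tau^{-1/2}(2[\xi]+2[\eta])+[\eta]+O(1)\le4\tau^{-1/2}[\xi]+O(1).\tag{23}
$$

**Part 2: descent over two round trips.** Put $\zeta^k=\xi^k+\xi^{k-\tau}$ and $Z^2=[\zeta]^2+\sum_{K-\tau<k\le K}\|\xi^k\|^2$. Over a block $t_n\le k<t_{n+1}$, the vectors $\zeta_s^k$ sum to $p_{n+1}-p_{n-1}$. By (11), summing over this block,

$$
-\sum\langle\gamma_s^k,\zeta_s^k\rangle\le D_s(p_{n-1})-D_s(p_{n+1})+\tfrac\tau2\sum\|\zeta_s^k\|^2_{N_s}.
$$

For the last block, truncated at $K$, the same bound holds without the term $-D_s(p_{n+1})$, because $D_s\ge0$. Telescoping and summing over the agents gives

$$
-\sum_{k=m}^K\langle\gamma^k,\zeta^k\rangle\le\tfrac{1-\epsilon}2[\zeta]^2+O(1).
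$$

Also $2\langle\xi^k,\zeta^k\rangle=\|\zeta^k\|^2+\|\xi^k\|^2-\|\xi^{k-\tau}\|^2$, whose sum is $Z^2+O(1)$. Substituting $\xi=\omega-\gamma$ gives

$$
\epsilon Z^2\le2[\omega]Z+O(1).\tag{24}
$$

**Part 3: recovering $\xi$ from $\zeta$.** Over a full block, the vectors $\xi_s^{k-2\tau}$ sum to $p_{n-1}-p_{n-2}$. Convexity gives

$$
-\sum\langle\gamma_s^k,\xi_s^{k-2\tau}\rangle\le D_s(p_{n-2})-D_s(p_{n-1}).
$$

Over the last block they sum to $x_s^{K-2\tau}-p_{n-2}$. Convexity and (11) then give the bound $D_s(p_{n-2})+\frac12\|x_s^{K-2\tau}-p_{n-1}\|^2_{N_s}$. Here $K-2\tau\le t_{n-1}-1\le K-\tau$. Hence

$$
-\sum_{k=m}^K\langle\gamma^k,\xi^{k-2\tau}\rangle\le\tfrac12\sum_{K-2\tau<k\le K-\tau}\|\xi^k\|^2+O(1)\le Z^2+O(1),
$$

where the last step uses $\xi^{k-\tau}=\zeta^k-\xi^k$. Combine this with

$$
2\langle\xi^k,\xi^{k-2\tau}\rangle=\|\xi^k\|^2+\|\xi^{k-2\tau}\|^2-\|\zeta^k-\zeta^{k-\tau}\|^2
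$$

and $2\langle\omega^k,\xi^{k-2\tau}\rangle\le\|\omega^k\|^2+\|\xi^{k-2\tau}\|^2$ to obtain

$$
[\xi]^2\le6Z^2+[\omega]^2+O(1).\tag{25}
$$

Suppose that $[\xi]\to\infty$ as $K\to\infty$. Then (23) and (24) give $\limsup Z/[\xi]\le8/(\epsilon\sqrt\tau)$. By (25),

$$
1\le\frac{384}{\epsilon^2\tau}+\frac{16}\tau\le\frac{400}{\epsilon^2\tau}<1,
$$

a contradiction. So $\xi$ is square summable, and so is $\eta$ by (22). Hence $\sum e_k<\infty$ and Lemma 1 applies. ∎

### E. Proof of Theorem 3

Let $m$ be the first cycle by which every agent has had three arrivals since cycle 1. It is finite almost surely, and we condition on the history up to $m$. Constants may depend on that history.

The increments $\xi^l$ and $\eta^l$ are $\mathcal F_l$-measurable. They take finitely many values, because the consensus parts of the minimisers in (2) are unique. An agent with $\nu_s=1$ arrives in every cycle, so Lemma 2 applies.

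For a delayed agent put $Y_n=\sum_{t_{n-1}<l\le t_n}\|\xi^l\|_Q$ in the frozen run. On this interval the values $R^l$ are distinct positive integers, and $\sum_{r\ge1}(\nu^2+r^2)^{-1}\le\pi/(2\nu)$. The Cauchy–Schwarz inequality, as in Carlson's inequality, gives

$$
Y_n^2\le\frac\pi{2\nu}\sum_{t_{n-1}<l\le t_n}\big(\nu^2+(R^l)^2\big)\|\xi^l\|_Q^2.
$$

Let $\mathcal E=\mathbb E\sum_{l=m+1}^K\|\xi^l\|_Q^2$. Conditioning each term with $l>m$ on $\mathcal F_l$, and using $R^l\le m-l+R^m$ for the finitely many terms with $l\le m$, we get

$$
\mathbb E\sum_nY_n^2\le\pi\nu\,\mathcal E+C.\tag{26}
$$

For $i\in U$ we have $\|X_n\|_Q\le2Y_{n-1}+Y_n$. Hence

$$
\mathbb E\Gamma_i\le9\pi\nu\,\mathcal E+C\le(9\tau_i-6)\mathcal E+C.
$$

For $j\in V$ we have $\|X_n\|_Q\le(2Y_{n-1}+Y_n)+(2\|\xi^{t_n}\|_Q+\|\xi^{t_n+1}\|_Q)$. Using $(a+b)^2\le\frac32a^2+3b^2$,

$$
\mathbb E\Gamma_j\le(13.5\pi\nu+27)\mathcal E+C\le(9\tau_j+27)\mathcal E+C.
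$$

Take expectations in (15), apply (14) and (4), and let $K\to\infty$. This gives $\mathbb E\sum\|\xi^k\|^2<\infty$. The argument for (26) also applies to the true run, for every agent and in the Euclidean norm. With (10), it gives $\mathbb E\sum\|\eta^k\|^2<\infty$.

Since $\sum_{r\ge1}r^{-2}<2$ and $\delta^k=\sum_{a(k)<l\le k}\eta^l$,

$$
e_k\le C\sum_s\sum_{a_s(k)<l\le k}(k-l+1)^2\big(\|\xi^l\|^2+\|\eta^l\|^2\big).
$$

Let $H_s^l$ be the time from $l$ to the second arrival of $s$ at or after $l$. For fixed $s$ and $l$, the weights above sum over $k$ to at most $(H_s^l)^3$.

By Markov's inequality, a block of $\lceil2\nu_s\rceil$ cycles contains no arrival of $s$ with probability at most $\frac14$, conditionally on the history up to its first cycle. Hence

$$
\mathbb P\big(H_s^l\ge n\lceil2\nu_s\rceil\mid\mathcal F_l\big)\le n4^{1-n},
$$

and so $\mathbb E[(H_s^l)^3\mid\mathcal F_l]\le C$. It follows that $\mathbb E\sum e_k<\infty$, and Lemma 1 applies almost surely. ∎

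### F. Proof of Theorem 4

Write $\varphi=\sum_i\varphi_i$ and $\psi=\sum_j\psi_j$. For large $k$, (7) shows that $(0,p^k)$ and $(0,q^k)$ are subgradients of $\varphi$ and $\psi$ at iterate $k$, where

$$
p^k=-y^k-\eta^k,\qquad q^k=y^{k-1}-\eta^k.
$$

Both functions vanish at the saddle point. Therefore

$$
\varphi^k\le\langle p^k,z^k\rangle,\qquad\psi^k\le\psi^{k+1}-\langle q^k,\eta^{k+1}\rangle\le\langle q^{k+1},w^{k+1}\rangle-\langle q^k,\eta^{k+1}\rangle.
$$

Add these and substitute

$$
p^k=-(q^{k+1}+w^{k+1}-w^{k-1}),\qquad z^k=\Delta q^{k+1}+w^{k+1}-w^k+w^{k-1}.
$$

Expanding gives

$$
L^k+\tfrac12\|\Delta q^{k+1}\|^2\le H^k-H^{k+1},\qquad H^k=\tfrac12\big(\|y^{k-1}\|^2+\|w^k\|^2+\|w^{k-1}\|^2\big).
$$

So $y^k$ is bounded and $\sum L^k<\infty$. The $O(1/K)$ bounds follow as at the end of the proof of Lemma 1.

If all $\Sigma^V_{ij}\succ0$, then (6) gives $w^k\to0$. Since $\Delta q^k\to0$, the expression for $z^k$ gives $z^k\to0$. ∎

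### G. Proof of Proposition 1

Take $F(z)=\frac12\sigma_Uz^2$ and $G(w)=\frac12\sigma_Vw^2$, with no private variables and with each constraint set equal to $\mathbb R$ or $\{0\}$. Put $p=\theta/(\theta+\sigma_U)$ if the first set is $\mathbb R$, and $p=0$ if it is $\{0\}$. Define $q$ likewise from $\sigma_V$ and the second set.

Let both agents arrive every $m+1$ cycles, at the same times. The schedule of an agent constrained to $\{0\}$ is immaterial, so it may be replaced by any admissible one. With $y=\lambda/\theta$, the values at successive arrivals satisfy

$$
z_{n+1}=p(w_n-y_n),\qquad w_{n+1}=q(w_n+y_n),\qquad y_{n+1}=y_n+m(z_n-w_n)+z_{n+1}-w_{n+1}.
$$

The characteristic polynomial is

$$
\zeta^3-(1-p)\zeta^2+\big(q+m(p+q)-2pq\big)\zeta-2mpq.
$$

Its roots satisfy

$$
\Pi:=\prod_{a<b}(1-\zeta_a\zeta_b)=1-q(1-2p)-m(p+q-2pq)-2mp^2q-4m^2p^2q^2.
$$

If all roots of a real cubic lie in the closed unit disc, this product is nonnegative. We show that $\Pi<0$ in each case.

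(a) Take $q=0$ and $m=\tau_U-1$. Then $\Pi=1-mp<0$.

(b) Take $p=0$ and $m=\tau_V-1$. Then $\Pi=1-(m+1)q<0$.

(c) Take both sets equal to $\mathbb R$ and $m=\tau-1\ge2$. With $\alpha=\theta/\sigma_U$ and $\beta=\theta/\sigma_V$, dropping the last term of $\Pi$ gives

$$
(1+\alpha)(1+\beta)\Pi\le1-(m-1)(\alpha+\beta)-\beta(1-2\alpha+2mp\alpha).
$$

This is negative, because $(m-1)(\alpha+\beta)\ge1$ and $1-2\alpha+2mp\alpha\ge(1-\alpha+2\alpha^2)/(1+\alpha)>0$.

In each case there is an eigenvalue with $|\zeta|>1$. A corresponding left eigenvector has a nonzero $y$-component. Otherwise, comparing coefficients of $z_n$ and then of $w_n$ would force the whole vector to vanish. The initial state $(z,w,y)=(0,0,1)$ therefore produces exponential growth.

If $y_n=O(n)$, the first two recursions would give $w_n,z_n=O(n^2)$, a contradiction. Hence $\bar z^K-\bar w^K=(\lambda^K-\lambda^0)/(\theta K)$ is unbounded. ∎
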